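# Two Short Proofs for Sampling with Memoization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursively memoized sampler answers its recursive calls with independent draws from a cache of its own earlier results. Pfeffer showed that when one computation is memoized, and an uncached run evaluates it θ < ∞ times on average, the error of a new value is at most 1 − 1/θ times the error of the cache. This paper proves that theorem by writing the output distribution as a sum of products and telescoping each product. The same sum gives a short proof of Pfeffer's second theorem, in a stronger form. For finitely many caches that each gain one entry per iteration, the error tends to zero almost surely, provided evaluations terminate with probability 1. This second result needs no bound on the expected number of calls.

---

Recursive memoization saves time by letting a sampler build new values out of old ones. The price is that errors in the cache are passed on to the values that enter it. Pfeffer (2007) introduced the method for the probabilistic language IBAL and gave two theorems that control these errors. The first says that, for a single memoized computation with a finite expected number of evaluations, the error contracts. The second concerns finitely many computations that may call each other, where improvement can take several iterations.

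The only earlier proofs of these theorems that we know are the sketches in that paper. The first unfolds the program into a possibly infinite Bayesian network, whose semantics comes from (Pfeffer & Koller 2000). It assigns weights to the nodes, requires an inequality for each form of expression, and propagates these inequalities through the network. The second builds on this construction, adding a triangular array of coefficients and three inductions.

This paper replaces both arguments by short deductions from one formula: the probability of an outcome is the sum of the probabilities of the runs that lead to it. The proofs need no network and no case analysis of the language. They do not construct a coupling, and neither depends on the other.

The ingredients are classical. Exchanging random inputs one at a time is the replacement method of (Lindeberg 1922), known in cryptography as the hybrid argument (Goldwasser & Micali 1984). The description of a probabilistic program by a least fixed point appears in (Kozen 1981) and, for recursive Markov chains, in (Etessami & Yannakakis 2009). The closest contraction result we know is Proposition 2 of (Mach, Sturm, & Swart 2018). There the number of recursive arguments is chosen before any is read, whereas here it may depend on the answers. Our second proof is close in spirit to (Huber 2017), which shows that a locally correct recursive sampler is correct if it halts with probability 1. It also uses the separation of drift from martingale noise that is standard for urns with multiple draws (Lasmar, Mailler, & Selmi 2016).

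## IBAL

We need very little of the language. An *evaluation* acts on an (expression, environment) pair. Its *outcome*, if it terminates, is a value or a rejection. As in (Pfeffer 2007), a rejection can be cached like any other outcome. There are countably many outcomes. We allow a distribution to have total mass less than 1, the remainder being the probability that nothing is returned. The distance between distributions is

$$\|Q,P\|_1=\sum_x |Q(x)-P(x)|.$$

Some pairs, denoted $i$ and $j$, have caches. An evaluation makes a *call* to $j$ when it reaches a `reuse` of that pair.

- With caching, the call is answered by an independent draw from the cache distribution $Q_j$, which stays fixed during the evaluation.
- Without caching, it is answered by a fresh uncached evaluation of $j$, and thus by an independent draw from the true distribution $P_j$. Calls made inside that evaluation belong to it, and are not counted as calls of the caller.

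This is the model of Pfeffer's theorems, in whose network each reuse is a separate root. The `reused` flags and importance weights discussed elsewhere in his paper are not part of it.

The only other source of randomness is the `dist` expression, which selects a branch with a stated probability. Between branch selections and calls, evaluation is deterministic.

## The Basic Idea

Pfeffer's running example is the geometric distribution:

```
let g() = dist [ λ : 0,  1-λ : 1 + reuse g() ]
```

If the cache has distribution $Q$, a new value has distribution $R$, where

$$R(0)=\lambda,\qquad R(x+1)=(1-\lambda)Q(x).$$

The same equations hold with $P$ in place of both $Q$ and $R$.

These equations can be used in two ways. Subtracting them gives Pfeffer's identity $\|R,P\|_1=(1-\lambda)\|Q,P\|_1$. Alternatively, we can read them in order. Whatever the cache holds, it receives the right proportion of zeros. In the long run it therefore receives the right proportion of ones, then of twos, and so on. These proportions add up to 1, so no mass is left for error. Both arguments extend to general programs once we have the corresponding equations.

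## Recursive Memoization

A *trace* $\sigma$ is the finite record of the branches selected and the answers received in a terminating evaluation. It determines the pairs called and the outcome. Write $n=n_\sigma$ for its number of calls, $j_1,\dots,j_n$ for the pairs called, $y_1,\dots,y_n$ for the answers, and $w_\sigma$ for the product of its branch probabilities. If the $m$-th call is answered by an independent draw from $\mu_m$, the chain rule gives

$$\Pr(\sigma)=w_\sigma\,\mu_1(y_1)\cdots\mu_n(y_n). \tag{1}$$

For a family $Q=(Q_j)$, define

$$F(Q)_i(x)=\sum_{\sigma} w_\sigma\,Q_{j_1}(y_1)\cdots Q_{j_n}(y_n), \tag{2}$$

where the sum is over the countably many traces of $i$ with outcome $x$. By (1), $F(Q)_i$ is the outcome distribution of $i$ with caches $Q$, and $F(P)=P$. The coefficients in (2) are nonnegative, so $F$ is monotone.

We let the caches grow on the schedule of Pfeffer's analysis. Each starts with $N\ge1$ entries, and their initial distributions are $Q^0=Q$. An *iteration* evaluates each pair once and then stores the outcomes. After $k$ iterations,

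$$Q^k=\frac{NQ+Z^1+\dots+Z^k}{N+k}. \tag{3}$$

There are two versions of this process.

- In the *random cache*, $Z^k_i(x)$ is the indicator that $i$ has outcome $x$ in iteration $k$. This is the cache that the sampler holds. (To keep the process defined, a divergent evaluation is counted as an entry that returns nothing.)
- In the *averaged cache*, $Z^k=F(Q^{k-1})$. This is the version used in Pfeffer's calculations.

Since $F$ may be nonlinear, the averaged cache need not be the mean of the random one. In both versions, however, the conditional mean of $Z^k$ given the earlier iterations is $F(Q^{k-1})$. The distribution of the outcomes of iteration $k$ is $R^k=E[F(Q^{k-1})]$.

## General Programs

We begin with a single memoized pair, and drop its subscript.

**Theorem 1:** *Suppose only one pair is stored and reused. Let θ be the expected number of evaluations of that pair, including the topmost one, when it is evaluated without caching. Assume θ is finite, and let $\lambda=1/\theta$. Then for any cache distribution $Q$, the distribution $R=F(Q)$ of a new outcome satisfies*

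$$\|R,P\|_1\le(1-\lambda)\,\|Q,P\|_1.$$

**Proof:** Let $p_m$ be the probability that an uncached evaluation makes at least $m$ calls. A call, given that it is made, starts a fresh evaluation and so contributes θ evaluations on average. Hence $1+\theta\sum_m p_m\le\theta$, that is, $\sum_m p_m\le1-\lambda$.

Write $|Q(y)-P(y)|=\delta D(y)$, where $\delta=\|Q,P\|_1$ and $D$ is a probability distribution. Apply (2) to $R=F(Q)$ and $P=F(P)$, and change the factors of each product one at a time:

$$
\begin{aligned}
\|R,P\|_1
&\le\sum_\sigma w_\sigma\,\bigl|Q(y_1)\cdots Q(y_n)-P(y_1)\cdots P(y_n)\bigr|\\
&\le\delta\sum_{m\ge1}\ \sum_{\sigma:\,n\ge m} w_\sigma\,P(y_1)\cdots P(y_{m-1})\,D(y_m)\,Q(y_{m+1})\cdots Q(y_n).
\end{aligned}
$$

Consider an evaluation whose first $m-1$ calls are answered from $P$, the next from $D$, and the rest from $Q$. By (1), the inner sum is the probability that it makes at least $m$ calls and terminates. Until its $m$-th call is answered it behaves as an uncached evaluation, so this probability is at most $p_m$. Therefore $\|R,P\|_1\le\delta\sum_m p_m\le(1-\lambda)\delta$. ∎

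The count in the first paragraph is also Pfeffer's first step. The rest replaces his network. The order of the factors matters: because the $P$'s come first, we never need to know how many calls the program makes after receiving wrong answers. The geometric example shows that the constant cannot be improved.

Pfeffer's rate for the averaged cache follows at once. Under the assumptions of Theorem 1, (3) and the triangle inequality give

$$\|Q^k,P\|_1\le\Bigl(1-\frac{\lambda}{N+k}\Bigr)\|Q^{k-1},P\|_1 .$$

Since $1-t\le e^{-t}$ and $\sum_{k=1}^M\frac1{N+k}\ge\ln\frac{N+M+1}{N+1}$, we obtain

$$\|Q^M,P\|_1\le\Bigl(\frac{N+1}{N+M+1}\Bigr)^{\lambda}\|Q,P\|_1=O(M^{-\lambda}).$$

This rate can fail for the random cache. A fair coin with no recursion has $\lambda=1$, but the empirical distribution of $M$ tosses has error of order $M^{-1/2}$.

We now allow several pairs, and put $\|Q,P\|=\max_i\|Q_i,P_i\|_1$. We use the strong law for bounded martingale differences (Azuma 1967): if $|\xi_k|\le1$ and each $\xi_k$ has conditional mean zero given the past, then $(\xi_1+\dots+\xi_k)/k\to0$ almost surely. It is needed only for the random cache.

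**Theorem 2:** *Suppose finitely many pairs are stored and reused, and the uncached evaluation of each terminates with probability 1. Let the caches, random or averaged, grow as in (3) from any initial $Q$. Then $\|Q^k,P\|\to0$ almost surely, and $\|R^k,P\|\to0$. In particular, if $Q\ne P$, then $\|R^K,P\|<\|Q,P\|$ for all sufficiently large $K$.*

The last sentence contains Pfeffer's second theorem. His statement leaves implicit the condition $Q\neq P$, without which the strict inequality is impossible.

**Proof:** Limits and inequalities between families are taken in each of the countably many coordinates $(i,x)$. By (3) and the strong law applied to $Z^k-F(Q^{k-1})$, almost surely

$$Q^k-\frac1k\sum_{\ell=1}^{k}F(Q^{\ell-1})\to0.$$

Let $L=\liminf_k Q^k$. Averaging a sequence cannot decrease its lower limit, and Fatou's lemma applies to the sum (2), so

$$L\ \ge\ \liminf_k F(Q^k)\ \ge\ F(L). \tag{4}$$

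Let $P^{(d)}_i(x)$ be the probability that an uncached evaluation of $i$ ends with outcome $x$ using at most $d$ levels of nested calls, counting the topmost evaluation as the first level. Then $P^{(0)}=0$, $P^{(d+1)}=F(P^{(d)})$, and $P^{(d)}$ increases to $P$. If $P^{(d)}\le L$, then $P^{(d+1)}\le F(L)\le L$. By induction, $P\le L$. Now (4) gives $\liminf_k F(Q^k)\ge F(P)=P$. Taking expectations, Fatou's lemma gives $\liminf_k R^k\ge P$.

Thus, whether $\mu^k$ stands for $Q^k_i$ or for $R^k_i$, we have $\liminf_k\mu^k\ge P_i$. Since $P_i$ has mass 1 and $\mu^k$ has mass at most 1,

$$\|\mu^k,P_i\|_1\le2\sum_x\max\{P_i(x)-\mu^k(x),\,0\}.$$

Each term tends to zero and is at most $P_i(x)$, so the sum tends to zero by dominated convergence. Taking the maximum over the finitely many $i$ completes the proof. ∎

The final step is the argument of (Scheffé 1947). Pfeffer's proof uses a finite expected number of function calls, which asks more than termination. For example, consider the grammar with productions $S\to SS$ and $S\to a$, each of probability $\frac12$. Its termination probability satisfies $t=(1+t^2)/2$, so $t=1$. Its expected number of evaluations satisfies $\theta=1+\theta$, so θ is infinite. Theorem 2 still applies to it.

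## Conclusion

Both of Pfeffer's theorems follow from writing an evaluation as a sum over its traces. For one pair with θ finite, telescoping the terms gives the contraction with its sharp constant. For finitely many pairs that terminate with probability 1, the nonnegativity of the terms forces every outcome to receive at least its correct share of the cache in the limit, and hence exactly that share. This second argument covers the random cache as well as the averaged one, but it gives no rate of convergence.
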